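# Secret Key Sharing with Nearly Identical Users: The First-Order Capacity Region under a Divergence Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two users each want a secret key with a base station, and each wiretaps the other. The three observe a finite memoryless source and may use a two-way public channel without limit. We study sources in which the users' observations differ with probability of order $\delta\to0$, while the conditional distributions of the base station stay strictly positive. Provided that one of two explicit divergence inequalities holds, we determine the whole key capacity region to first order in $\delta$. Its boundary is given by Rényi divergences and can be curved. We also show that the users can attain their individual capacities simultaneously, to first order, if and only if both inequalities hold. This includes the satellite model with accurate users. Achievability rests on a six-step strategy that aligns the users' disagreements without revealing where they are. The converse follows from a new single-letter outer bound, valid for every finite source, which can improve the sum-rate bound of Ye and Narayan by a factor arbitrarily close to two.

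**Keywords**—Information theoretic security, source model, private key capacity region, two-way public discussion, Rényi divergence.

## I. INTRODUCTION

A base station that draws secret keys from its radio environment must keep each user's key from the other users. This is especially hard when two users are close together. Their observations then almost always agree, so all secrecy must come from the rare positions where they differ. Either user can give the other the largest possible key by publishing its own data, but this leaves it with no key of its own. One would expect that each disagreement can serve only one user. We show that the same disagreement can often serve both in full, and we determine exactly when this is possible to first order in the disagreement probability.

Key generation from correlated sources was introduced by Maurer [8] and by Ahlswede and Csiszár [1]. Csiszár and Narayan [5] found the capacity of a single key hidden from some of the participating terminals. Ye and Narayan [11] posed the problem of two keys, each shared by a user with a common terminal and hidden from the other user, under unlimited discussion. Their bounds meet when the users are independent given their common part. Salimi, Salmasizadeh and Aref [9] bounded the regions for one-way communication, towards the base station (forward) or away from it (backward). They obtained exact results under Markov conditions and proposed two-way, unlimited discussion as an open direction. The variant with one common key and one private key was solved in [12]. Zhou [14] treated continuous sources with a helper, with a matching converse when the users are independent given the helper. All these exact results for two private keys rely on some conditional independence in the source.

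We consider the two-way problem for finite sources in which the users disagree with vanishing probability and the base station has strictly positive conditional distributions. No conditional independence is assumed. We find the first-order capacity region whenever one of two divergence inequalities holds, and prove that it is the full rectangle exactly when both hold. When neither holds, we give bounds that need not meet. The results show that the inner and outer bounds of [11], and the forward inner bound of [9], can each miss the two-way sum capacity by a factor arbitrarily close to two.

Several ingredients come from earlier work. Syndromes that locate a single error are familiar from reconciliation [3]. The columns of our arrays act like the repetition code in advantage distillation [8], whose connection with hypothesis testing was developed in [7]. Decisions with a rejection option go back to [6]. In the converse, we use a conditionally independent copy as in [13], and compare a strategy with its execution on another source as in [10]. The resulting optimization over distributions with two fixed pairwise marginals also appears in [2].

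Section II describes the model. Section III states the rate regions, and Section IV discusses special cases. The proofs are in Section V, conclusions are in Section VI, and three lemmas are in the Appendix. Logarithms are natural. We write $D$ for relative entropy and
$$D_s(P\|Q)=\frac1{s-1}\log\sum_zP(z)^sQ(z)^{1-s}$$
for the Rényi divergence of order $s>1$, with $D_1=D$.

## II. THE SOURCE MODEL

We use the model of [9]. Users 1, 2 and 3 observe $N$ i.i.d. repetitions of finite random variables $X_1,X_2,X_3$ with distribution $P$. User 3 is the base station. User $i$ also has independent private randomness $M_i$.

In each of $k$ steps, every user may broadcast a finite-valued function of its own data and the earlier messages. The number $k$ is arbitrary and may grow with $N$. Let $F$ denote all the messages. At the end, user 1 computes a key $K\in\mathcal K$, user 2 computes a key $L\in\mathcal L$, and user 3 computes estimates $\hat K,\hat L$.

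***Definition 1***: A nonnegative pair $(R_1,R_2)$ is achievable if, for every $\varepsilon>0$ and all large $N$, some strategy satisfies
$$\Pr\{K\ne\hat K\}<\varepsilon,\qquad \Pr\{L\ne\hat L\}<\varepsilon,\tag{1}$$
$$I(K;M_2,X_2^N,F)<N\varepsilon,\qquad I(L;M_1,X_1^N,F)<N\varepsilon,\tag{2}$$
$$H(K)>N(R_1-\varepsilon),\qquad H(L)>N(R_2-\varepsilon),\tag{3}$$
$$\log|\mathcal K|<H(K)+N\varepsilon,\qquad \log|\mathcal L|<H(L)+N\varepsilon.\tag{4}$$
The set of achievable pairs is the key capacity region $\mathcal C(P)$.

***Definition 2***: Let $X_1$ and $X_2$ have the same alphabet, and let $|\mathcal X_3|\ge2$. A family of sources
$$P_\delta(a,b,z)=p_\delta(a,b)\,W^\delta_{ab}(z)$$
has *nearly identical users* if, as $\delta\to0$,
$$p_\delta(a,a)\to q(a)>0,\qquad \frac{p_\delta(a,b)}{\delta}\to\mu(a,b)<\infty\quad(a\ne b),\qquad W^\delta_{ab}(z)\to W_{ab}(z)>0.\tag{5}$$
We assume that $\mathcal D=\{(a,b):a\ne b,\ \mu(a,b)>0\}$ is nonempty, and we abbreviate $W_{aa}$ to $W_a$.

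***Definition 3***: Let $\mathcal C^-$ be the set of limits of $r_\delta/\delta$ as $\delta\to0$, where $r_\delta\in\mathcal C(P_\delta)$. Let $\mathcal C^+$ be the set of such limits along some sequence $\delta_j\to0$. Both sets are closed. If they coincide, their common value is the *first-order capacity region*.

A *profile* is a collection $Q=(Q_{ab})_{(a,b)\in\mathcal D}$ of distributions on $\mathcal X_3$. In particular, $W$ is a profile. With all sums taken over $\mathcal D$, define
$$E_1(Q)=\sum\mu(a,b)D(Q_{ab}\|W_a),\qquad E_2(Q)=\sum\mu(a,b)D(Q_{ab}\|W_b),\tag{6}$$
$$C_1=\sum\mu(a,b)D(W_{ab}\|W_b),\qquad C_2=\sum\mu(a,b)D(W_{ab}\|W_a),\tag{7}$$
$$G_1(s)=\sum\mu(a,b)D_s(W_a\|W_b),\qquad G_2(s)=\sum\mu(a,b)D_s(W_b\|W_a).\tag{8}$$
We write $G_i$ for $G_i(1)$. Note that $C_1=E_2(W)$ and $C_2=E_1(W)$.

The numbers $C_1,C_2$ are the individual first-order capacities. Indeed, the largest achievable $R_1$ is $I(X_1;X_3|X_2)$ [1], [5]. Under $P_\delta$ it equals
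$$\sum_{a,b}p_\delta(a,b)D(W^\delta_{ab}\|W^\delta_b)-\sum_b\Pr\{X_2=b\}D(P_{X_3|X_2=b}\|W^\delta_b).$$
The first sum is $\delta C_1+o(\delta)$ and the second is $O(\delta^2)$. The same argument applies to $R_2$. Time sharing therefore gives the triangle with vertices $(0,0),(C_1,0),(0,C_2)$, and no strategy can go beyond the rectangle $[0,C_1]\times[0,C_2]$.

## III. SECRET KEY RATE REGIONS

All rate pairs below are nonnegative.

***Theorem 1 (first-order inner bound)***: For a family with nearly identical users, $(R_1,R_2)\in\mathcal C^-$ if there are profiles $Q,Q'$ and numbers $\tau_1\ge E_1(Q)$, $\tau_2\ge E_2(Q')$ such that
$$R_1+\tau_2\le\min\{C_1,\ \tau_1+E_2(Q)-E_1(Q)\},\tag{9}$$
$$R_2+\tau_1\le\min\{C_2,\ \tau_2+E_1(Q')-E_2(Q')\}.\tag{10}$$
Six steps of discussion suffice.

The proof is in Section V.A, and the idea is as follows. The users stack blocks that contain one disagreement each. They rotate the blocks so that all disagreements fall in one column, without learning which column it is. In that column user 1 sees a known pattern $\mathbf a$ and user 2 sees a known pattern $\mathbf b$.

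User 1 cannot tell this column from the columns where both see $\mathbf a$. User 2 cannot tell it from those where both see $\mathbf b$. One column thus creates two separate uncertainties. User 3 resolves both by a hypothesis test, and publicly rejects the columns on which its evidence is ambiguous. The parameters $\tau_1,\tau_2$ control how selective the test is.

***Theorem 2 (outer bound for every finite source)***: Let $(R_1,R_2)\in\mathcal C(P)$. Then there is a distribution $\tilde P$ with $\tilde P_{X_1X_2}=P_{X_1X_2}$ and $\tilde P_{X_1X_3}=P_{X_1X_3}$ such that
$$R_2\le I(X_2;X_3|X_1)-\tilde I(X_2;X_3|X_1),\tag{11}$$
$$R_1+R_2\le I(X_1,X_2;X_3)-\tilde I(X_2;X_3).\tag{12}$$
A tilde denotes a quantity computed under $\tilde P$. The same statement holds with users 1 and 2 interchanged.

The proof is in Section V.B. We replace the data of user 2 by a fresh sample drawn given the data of user 1 and the discussion. The key $K$ remains secret from this sample. If $R_2$ is close to its maximum, the single-letter distribution of the new triple must be close to a Markov chain, and this limits $R_1$.

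Theorem 2 contains the outer bound of [11]. That bound consists of the two individual bounds and $R_1+R_2\le I(X_1,X_2;X_3)-I(U;X_3)$, where $U$ is the maximal common function of $X_1$ and $X_2$. The marginal constraints give $\tilde I(X_2;X_3)\ge I(U;X_3)$.

***Theorem 3 (first-order outer bound)***: For a family with nearly identical users, every $(R_1,R_2)\in\mathcal C^+$ satisfies, for all $\lambda\in[0,1)$,
$$\lambda R_1+R_2\le C_2+\lambda\,G_1\!\left(\tfrac1{1-\lambda}\right),\tag{13}$$
$$R_1+\lambda R_2\le C_1+\lambda\,G_2\!\left(\tfrac1{1-\lambda}\right).\tag{14}$$

The proof is in Section V.C. Together, the inner and outer bounds give our main result.

***Theorem 4 (first-order capacity region)***: Consider a family with nearly identical users.

(i) If $C_2\le G_2$, the first-order capacity region exists and equals
$$\left\{(R_1,R_2):\ R_1\le C_1,\quad \lambda R_1+R_2\le C_2+\lambda\,G_1\!\left(\tfrac1{1-\lambda}\right)\ \text{ for all }\lambda\in[0,1)\right\}.$$
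If $C_1\le G_1$, the same holds with the indices interchanged.

(ii) The first-order capacity region is the rectangle $[0,C_1]\times[0,C_2]$ if and only if
$$C_1\le G_1\quad\text{and}\quad C_2\le G_2 .$$
If either inequality fails, then $(C_1,C_2)\notin\mathcal C^+$.

The proof is in Section V.D. The number $C_i$ measures how well the base station distinguishes a disagreement from an agreement. The number $G_i$ measures how well it distinguishes the two possible agreements from each other. The users do not compete exactly when the second task is at least as easy as the first for both of them.

## IV. SPECIAL CASES

***Case 1 (satellite model)***: Let the three observations be conditionally independent given a signal $X_0\sim q$, with $q>0$. User 3 observes $X_0=w$ through a fixed, strictly positive channel $W_w$. For $i=1,2$ and $a\ne w$, let
$$\Pr\{X_i=a\mid X_0=w\}=\delta\,\nu_i(w,a),$$
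where not all $\nu_i(w,a)$ vanish. Then $\mu(a,b)=q(a)\nu_2(a,b)+q(b)\nu_1(b,a)$. For $(a,b)\in\mathcal D$,
$$W_{ab}=tW_a+(1-t)W_b,\qquad t=\frac{q(a)\nu_2(a,b)}{\mu(a,b)} .$$
By convexity, $D(W_{ab}\|W_b)\le tD(W_a\|W_b)$. Hence $C_1\le G_1$, and likewise $C_2\le G_2$.

By Theorem 4, the rates $I(X_1;X_3|X_2)$ and $I(X_2;X_3|X_1)$ are simultaneously achievable up to $o(\delta)$ in every such model.

***Case 2 (binary symmetric satellite)***: In Case 1, let $X_0$ be uniform on $\{\pm1\}$. Let users 1 and 2 have crossover probability $\delta$, and let user 3 have crossover probability $(1-\theta)/2$, with $0<\theta<1$. Then $C_1=C_2=-\log(1-\theta^2)$, so the sum capacity is
$$-2\delta\log(1-\theta^2)+o(\delta).$$
The earlier results compare as follows.

- The inner bound of [11] is the time-sharing triangle, because each user's observation is its own minimal sufficient statistic for the other's.
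- The backward region is $\{(0,0)\}$ by [9, Theorem 4], because the channels from $X_3$ to $X_1$ and to $X_2$ are the same.
- Put $\kappa=\theta/\sqrt{1-\theta^2}$. If $\kappa<1$, the forward inner bound of [9] has sum rate at most $\delta\kappa^2(1+\kappa)/(1-\kappa)$, by Lemma 3.

Thus the first-order sum capacity exceeds each of these inner bounds by a factor that approaches at least two as $\theta\to0$.

***Case 3 (a curved boundary)***: Let all alphabets be $\{0,1\}$, with $\mu(1,0)=1$, $\mu(0,1)=0$ and
$$W_0(1)=0.1,\qquad W_1(1)=0.5,\qquad W_{10}(1)=0.8 .$$
Then $C_2\approx0.193<G_2\approx0.368$, whereas $C_1\approx1.363>G_1\approx0.511$. Part (i) of Theorem 4 applies, and Lemma 1 describes the region in terms of $t=Q_{10}(1)$.

Let $d$ denote binary relative entropy. Since $E_2(Q)-E_1(Q)$ increases with $t$, the region is the union over $t\in[0.5,0.8]$ of the rectangles
$$R_1\le d(t\|0.1),\qquad R_2\le d(0.8\|0.5)-d(t\|0.5).$$
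It lies strictly between the triangle and the full rectangle.

***Case 4 (looseness of the earlier outer bound)***: Keep $\mu$ and $W_{10}$ from Case 3, and let $W_0(1)=\frac12-\xi$ and $W_1(1)=\frac12+\xi$, with $0<\xi<\frac12$. The users have no nontrivial common function, and $I(X_1,X_2;X_3)$ stays bounded away from zero. For small $\delta$, the outer bound of [11] is therefore the full rectangle. However, letting $\lambda\to1$ in (13) gives
$$R_1+R_2\le C_2+\log\frac{1+2\xi}{1-2\xi}.$$
As $\xi\to0$, both $C_1$ and $C_2$ tend to $d(0.8\|0.5)$. The bound of [11] then overstates the sum capacity by a factor tending to two. No larger factor is possible, because of time sharing.

## V. PROOFS

### A. PROOF OF THEOREM 1

Fix $\eta\in(0,1)$. We will take an integer $n$ large, then a block length $\ell$ large, then $\delta$ small, and finally let $N\to\infty$. Set
$$m_1=\lfloor e^{n(R_2+\tau_1-2\eta)}\rfloor,\qquad m_2=\lfloor e^{n(R_1+\tau_2-2\eta)}\rfloor .$$

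**Construction of the Arrays**

*Step 1.* The observations are cut into blocks of length $\ell$, with positions indexed by $\mathbb Z_\ell$. Users 1 and 2 announce the histogram of every block. A block has *class* $(a,b)\in\mathcal D$ if user 1 counts one more $a$ and one fewer $b$ than user 2, and all other counts agree. Two or more disagreements in a block have probability $O(\delta^2)$, so this class has probability $\ell\delta\mu(a,b)+o(\delta)$.

The blocks are stacked, in order of appearance within each class, into arrays with $\lfloor n\mu(a,b)\rfloor$ rows of each class $(a,b)$. Let $(a_t,b_t)$ be the class of row $t$, and define the columns $\mathbf a=(a_t)_t$ and $\mathbf b=(b_t)_t$. For small $\delta$, the law of large numbers shows that
$$N'=\lfloor(1-\eta)N\delta/n\rfloor$$
arrays can be formed with probability tending to one as $N\to\infty$. Given the classes of all blocks, these arrays are i.i.d. and independent of the unused observations.

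For fixed $n$ and $\ell$, the distribution of an array converges as $\delta\to0$ to the following *ideal law*. The rows are independent. Row $t$ has one uniformly distributed position $J_t$ at which the users see $(a_t,b_t)$. At its other positions they see equal symbols, drawn i.i.d. from $q$. User 3 observes every position through $W$.

Steps 2 to 5 are applied to each array separately. Their rules are defined for all inputs and do not depend on $\delta$. We first analyze them under the ideal law.

**Public Discussion**

*Step 2.* Let $\sigma_{i,t}\in\mathbb Z_\ell$ be the sum of the positions in row $t$ at which user $i$ sees $a_t$. Users $i=1,2$ announce $\sigma_{i,t}-\sigma_{i,1}$ for every $t$. Since $\sigma_{1,t}-\sigma_{2,t}=J_t$, everyone can compute
$$c_t=(\sigma_{1,t}-\sigma_{1,1})-(\sigma_{2,t}-\sigma_{2,1})=J_t-J_1 .$$
All three users rotate row $t$, moving position $j$ to $j-c_t$.

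All disagreements now lie in column $J=J_1$, which we call the column of *kind* $*$. Any other column is of *kind 1* if both users see $\mathbf a$, of *kind 2* if both see $\mathbf b$, and *foreign* otherwise.

*Step 3.* To *disclose* a column is to announce its position and one's own symbols in it. User 2 discloses the columns in which it sees neither $\mathbf a$ nor $\mathbf b$. It also discloses all but a uniformly chosen $m_1$ of the columns in which it sees $\mathbf a$. User 1 discloses all but a uniformly chosen $m_2$ of the columns in which it sees $\mathbf b$. If there are too few columns for such a choice, all of them are kept.

Neither user discloses column $J$. Hence at most $m=m_1+m_2+1$ columns are *retained*. Each of the $\ell-1$ columns other than $J$ is independently of kind 1 or kind 2 with positive probabilities that do not depend on $\ell$. As $\ell\to\infty$, exactly $m_1$ columns of kind 1 and $m_2$ of kind 2 are therefore retained with probability tending to one.

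*Step 4.* User 3 applies the test of Lemma 2 independently to each retained column, obtaining a label in $\{1,2,*,\perp\}$. It announces only the positions labelled $\perp$. The other retained columns *survive*.

*Step 5.* User 2 discloses the columns labelled $\perp$.

Let $\Pi$ be all messages concerning the array, including its histograms. For $i=1,2$, let $Y_i$ consist of the array of user $i$ and $\Pi$. Let $Y_3$ consist of the labels and $\Pi$.

**Decoding and Error Analysis**

The kinds of the retained columns, together with $\Pi$, determine $Y_1$ and $Y_2$. User 3 guesses the kind of a surviving column from its label, and the kind of a rejected column from the disclosure in Step 5.

By Lemma 2 and (9), a column of kind 2 is labelled $1$ or $*$ with probability at most $2e^{-n(R_1+\tau_2-\eta)}$. By (10), the symmetric bound holds for kind 1. The expected number of wrong guesses is thus at most
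$$\gamma_n=4e^{-n\eta}+1-\mathbb P_*(*),$$
where $\mathbb P_*(*)$ is the probability that column $J$ is labelled $*$. This bound tends to zero and does not depend on $\ell$.

Let $\pi_j$ be the probability that a $j$-th retained column exists and is guessed wrongly. By Fano's inequality, the entropy of its kind given $Y_3$ is at most $\pi_j\log(2e/\pi_j)$. Concavity and $\log m=O(n)$ give, for large $n$,
$$H(Y_1,Y_2|Y_3)\le\gamma_n\log\frac{2em}{\gamma_n}\le n\eta .\tag{15}$$

**Analysis of Security Conditions**

We claim that, given $\Pi$, the joint law of the users' rotated arrays is invariant under permutations of the surviving columns.

Under the ideal law, the shifts $(c_t)$ are independent of the rotated arrays. These arrays have one column of kind $*$ at a uniform position, and their other columns are i.i.d. Their law is therefore invariant under all column permutations. It remains to check that the probability of a given value of $\Pi$ does not change when the surviving columns of all three arrays are permuted, with the shifts held fixed.

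- The histograms do not change.
- The sum $\sigma_{i,t}$ equals the sum of the rotated positions of $a_t$, plus $c_t$ times the number of occurrences of $a_t$. For either user, a nonforeign column contributes its index to the rotated sum of every row or of no row. Hence $\sigma_{i,t}-\sigma_{i,1}$ depends only on the shifts, the histograms and the foreign columns.
- The disclosed columns do not change, and the probabilities of the choices in Step 3 depend only on the number of columns of each kind.
- The same test is applied independently to every retained column, so the announced set in Step 4 has the same probability.

This proves the claim.

Let $N_2$ be the number of surviving columns of kind 2. Exchanging two surviving columns in which user 2 sees $\mathbf b$ leaves $Y_2$ unchanged. Given $Y_2$ and the event that $J$ survives, $J$ is therefore uniform over $1+N_2$ positions. Since $J$ is a function of $(Y_1,Y_2)$,
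$$H(Y_1|Y_2)\ge H(J|Y_2)\ge\mathbb E\big[\mathbf 1\{J\text{ survives}\}\log(1+N_2)\big].$$

Suppose that $R_1>4\eta$ and that $m_2$ columns of kind 2 are retained. By Lemma 2, $N_2$ is binomial with mean at least $\frac12e^{n(R_1-3\eta)}$. By Chebyshev's inequality, it exceeds $e^{n(R_1-4\eta)}$ with probability tending to one. Column $J$ also survives with probability tending to one.

Taking $n$ and then $\ell$ large gives $H(Y_1|Y_2)\ge n(R_1-5\eta)$. This is trivially true if $R_1\le4\eta$. The same argument applies to the other user. With (15), we obtain
$$H(Y_1|Y_2)-H(Y_1|Y_3)\ge n(R_1-6\eta),\qquad H(Y_2|Y_1)-H(Y_2|Y_3)\ge n(R_2-6\eta).\tag{16}$$

**Key Generation**

Now fix $n$ and $\ell$. The variables $Y_i$ have fixed finite alphabets. By continuity of entropy, (16) holds under the true law for all small $\delta$, with $7\eta$ in place of $6\eta$.

We use the following result [1], [8]. From i.i.d. copies of $(Y_1,Y_2,Y_3)$, one public message from the holder of $Y_1$ yields a key shared with the holder of $Y_3$ and secret from the holder of $Y_2$, at any rate below $H(Y_1|Y_2)-H(Y_1|Y_3)$.

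*Step 6.* Users 1 and 2 simultaneously apply this scheme to the $N'$ arrays, each treating the other as the wiretapper.

The message of user 2 is computed from its own data, so it gives user 2 no further information about $K$. Given $Y_2$, the private randomness that user 2 spent on an array is independent of $Y_1$, because it affects the other users only through $\Pi$. Thus $K$ is secret from the whole view of user 2, and the symmetric statement holds for $L$. On the public event that too few arrays exist, the users output independent uniform keys. This event has vanishing probability.

Conditions (1)–(4) therefore hold at the rates $\delta(1-\eta)(R_i-7\eta)^+$, $i=1,2$. Since $\eta$ is arbitrary and $\mathcal C^-$ is closed, the theorem follows. ∎

### B. PROOF OF THEOREM 2

Fix a strategy satisfying (1)–(4), and put
$$A=(X_1^N,K),\qquad B=(X_2^N,L),\qquad Z=(X_3^N,\hat K,\hat L).$$
Define $\phi_1((x_1^N,k),f)$ as the probability, over $M_1$, that user 1 sends its messages in $f$ and outputs $k$, when it observes $x_1^N$ and hears the other messages in $f$. Define $\phi_2$ and $\phi_3$ in the same way.

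If the strategy is run on any i.i.d. source $P^\circ$ with the same alphabets, the law of $(A,B,Z,F)$ is
$$\mathbf P^\circ=(P^\circ)^N\,\phi_1\,\phi_2\,\phi_3 .\tag{17}$$
For the actual source this gives
$$H(A,B,Z,F)=NH(X_1,X_2,X_3)-\Phi,$$
where
$$\Phi=\mathbb E\log\phi_1(A,F)+\mathbb E\log\phi_2(B,F)+\mathbb E\log\phi_3(Z,F).$$

Draw $B'$ from the conditional law of $B$ given $(A,F)$, conditionally independently of $(B,Z)$. Then $(A,B',F)$ has the same law as $(A,B,F)$, and
$$H(A,B',Z,F)=H(A,B,Z,F)+I(B;Z|A,F).$$
Let $\mathbf P'$ be the law of $(A,B',Z,F)$. Let $\tilde P$ be the law of the three source symbols in $(A,B',Z)$ at a uniformly chosen time. It has the two required marginals.

Replacing $B$ by $B'$ does not change $\Phi$. Hence, for every $P^\circ$ whose support contains that of $\tilde P$,
$$D(\mathbf P'\|\mathbf P^\circ)=-H(A,B',Z,F)-\Phi-N\tilde{\mathbb E}\log P^\circ .$$
Substituting the two entropy identities, we get
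$$D(\mathbf P'\|\mathbf P^\circ)+I(B;Z|A,F)=-N\big[\tilde{\mathbb E}\log P^\circ+H(X_1,X_2,X_3)\big].\tag{18}$$

First take $P^\circ=\tilde P$. Nonnegativity of divergence and the marginal constraints give
$$\begin{aligned}I(B;Z|A,F)&\le N\big[\tilde H(X_1,X_2,X_3)-H(X_1,X_2,X_3)\big]\\&=N\big[I(X_2;X_3|X_1)-\tilde I(X_2;X_3|X_1)\big].\end{aligned}\tag{19}$$

Next take $P^\circ=P_{X_1X_2}\tilde P_{X_3|X_2}$. By (17), the first and third components are conditionally independent under $\mathbf P^\circ$, given the second component and $F$. Conditional mutual information is the least divergence to a law with this property, so $D(\mathbf P'\|\mathbf P^\circ)\ge I(A;Z|B',F)$. Now (18) gives
$$\begin{aligned}I(A;Z|B',F)+I(B;Z|A,F)&\le N\big[\tilde H(X_3|X_2)-H(X_3|X_1,X_2)\big]\\&=N\big[I(X_1,X_2;X_3)-\tilde I(X_2;X_3)\big].\end{aligned}\tag{20}$$

It remains to relate the left sides to the keys. We have
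$$\begin{aligned}I(A;Z|B',F)&\ge H(K|B',F)-H(K|\hat K)\\&\overset{(a)}=H(K|B,F)-H(K|\hat K)\\&\overset{(b)}\ge(1-\varepsilon)H(K)-N(\varepsilon+\varepsilon^2)-\log2 .\end{aligned}$$
Here (a) holds because $(A,B',F)$ and $(A,B,F)$ have the same law. Step (b) uses (2), together with Fano's inequality, (1) and (4). In the same way,
$$I(B;Z|A,F)\ge(1-\varepsilon)H(L)-N(\varepsilon+\varepsilon^2)-\log2 .$$

Insert these bounds and (3) in (19) and (20), and let $N\to\infty$ and $\varepsilon\to0$. By compactness, $\tilde P$ converges along a subsequence, and its limit satisfies (11) and (12). ∎

### C. PROOF OF THEOREM 3

Apply Theorem 2 to a pair $(r_1,r_2)\in\mathcal C(P_\delta)$, and write $\tilde P(a,b,z)=p_\delta(a,b)Q_{ab}(z)$. Since $\tilde P$ and $P_\delta$ have the same $(X_1,X_3)$ marginal,
$$-H(X_3|X_1,X_2)=\sum_{a,b}p_\delta(a,b)D(W^\delta_{ab}\|W^\delta_a)+\tilde{\mathbb E}\log W^\delta_{X_1}(X_3).$$

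The right side of (11) is $\tilde H(X_3|X_1,X_2)-H(X_3|X_1,X_2)$. Therefore
$$r_2\le\sum_{a\ne b}p_\delta(a,b)\big[D(W^\delta_{ab}\|W^\delta_a)-D(Q_{ab}\|W^\delta_a)\big],$$
where we have dropped the terms with $a=b$, which are nonpositive.

The right side of (12) is $\tilde H(X_3|X_2)-H(X_3|X_1,X_2)$, and $\tilde H(X_3|X_2)\le-\tilde{\mathbb E}\log W^\delta_{X_2}(X_3)$. Therefore
$$r_1+r_2\le\sum_{a\ne b}p_\delta(a,b)\big[D(W^\delta_{ab}\|W^\delta_a)+D(Q_{ab}\|W^\delta_b)-D(Q_{ab}\|W^\delta_a)\big].$$
Here the terms with $a=b$ are zero.

Divide both inequalities by $\delta$, and pass to a subsequence on which every $Q_{ab}$ converges. By (5), each point of $\mathcal C^+$ satisfies, for some profile $Q$,
$$R_2\le C_2-E_1(Q),\qquad R_1+R_2\le C_2+E_2(Q)-E_1(Q).\tag{21}$$
By Lemma 1, this is equivalent to (13). Interchanging the users gives (14). ∎

### D. PROOF OF THEOREM 4

(i) The converse is (13), together with (14) at $\lambda=0$.

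For achievability, let $(R_1,R_2)$ lie in the stated region. Lemma 1 provides a profile $Q$ satisfying (21). In Theorem 1, choose
$$\tau_1=C_2-R_2,\qquad Q'_{ab}=W_b,\qquad \tau_2=0 .$$
Then $\tau_1\ge E_1(Q)$, $E_2(Q')=0$ and $E_1(Q')=G_2$. Condition (9) follows from $R_1\le C_1$ and the second inequality in (21). Condition (10) reduces to the hypothesis $C_2\le G_2$.

(ii) If both inequalities hold, apply Theorem 1 with $Q_{ab}=W_a$, $Q'_{ab}=W_b$ and $\tau_1=\tau_2=0$. This gives the whole rectangle, which is also an outer bound.

Conversely, let $(C_1,C_2)\in\mathcal C^+$. Then (13) gives $C_1\le G_1(1/(1-\lambda))$ for every $\lambda\in(0,1)$. Letting $\lambda\to0$ yields $C_1\le G_1$. Likewise, (14) yields $C_2\le G_2$. ∎

## VI. CONCLUSIONS

We studied two mutually wiretapping users with nearly identical observations, a base station with strictly positive conditional distributions, and unlimited two-way discussion. We determined the first-order capacity region when $C_1\le G_1$ or $C_2\le G_2$, and showed that six steps achieve it. The region is the full rectangle exactly when both inequalities hold. In particular, mutual wiretapping causes no first-order tradeoff in the satellite model with accurate users.

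Several questions remain. When both inequalities fail, we know that a tradeoff exists but have not determined it in general. For fixed $\delta$, Theorem 2 still applies, but we have no matching strategy. Our arrays have length exponential in $n$, so the construction approaches its limiting rates only for very small $\delta$. Finally, Case 2 separates the two-way region from the known forward inner bound, and it is open whether a better forward strategy can close that gap.

## APPENDIX

### A. LEMMA 1

A pair $(R_1,R_2)$ satisfies (13) for all $\lambda\in[0,1)$ if and only if it satisfies (21) for some profile $Q$.

Proof: Let $u(Q)$ and $v(Q)$ be the right sides minus the left sides of the two inequalities in (21). Both are continuous on the compact convex set of profiles. The function $u$ is concave. The function $v$ is affine, since
$$E_2(Q)-E_1(Q)=\sum\mu(a,b)\,\mathbb E_{Q_{ab}}\log\frac{W_a}{W_b}.$$
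By the minimax theorem, $\max_Q\min\{u,v\}\ge0$ if and only if
$$\psi(\lambda):=\max_Q\big[(1-\lambda)u(Q)+\lambda v(Q)\big]\ge0\quad\text{for all }\lambda\in[0,1].$$
Since $\psi$ is continuous, it suffices to consider $\lambda<1$.

For each pair $(a,b)$, apply the identity $\max_{Q_{ab}}\{\mathbb E_{Q_{ab}}g-D(Q_{ab}\|W_a)\}=\log\mathbb E_{W_a}e^g$ with $g=\frac\lambda{1-\lambda}\log(W_a/W_b)$. This gives
$$\psi(\lambda)=C_2-\lambda R_1-R_2+\lambda\,G_1\!\left(\tfrac1{1-\lambda}\right).\qquad∎$$

### B. LEMMA 2

Let $\mathbb P_1=\prod_tW_{a_t}$, $\mathbb P_2=\prod_tW_{b_t}$ and $\mathbb P_*=\prod_tW_{a_tb_t}$ be the laws of the observation of user 3 in columns of the three kinds. Let $Q,Q',\tau_1,\tau_2$ be as in Theorem 1, and let $\eta>0$. There are randomized tests with values in $\{1,2,*,\perp\}$ such that $\mathbb P_*(*)\to1$ as $n\to\infty$ and, for all large $n$,
$$\mathbb P_1(1)\ge e^{-n(\tau_1+\eta)},\qquad \mathbb P_2(2)\ge e^{-n(\tau_2+\eta)},$$
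$$\mathbb P_2(*)\le e^{-n(C_1-\eta)},\qquad \mathbb P_2(1)\le e^{-n(\tau_1+E_2(Q)-E_1(Q)-\eta)},$$
$$\mathbb P_1(*)\le e^{-n(C_2-\eta)},\qquad \mathbb P_1(2)\le e^{-n(\tau_2+E_1(Q')-E_2(Q')-\eta)}.$$
Here $\mathbb P_i(j)$ is the probability of label $j$ under $\mathbb P_i$.

Proof: The functions $E_1,E_2$ are continuous, and the set of profiles has no isolated point. We can therefore choose disjoint, nonempty, relatively open sets $O_*,O_1,O_2$ with $W\in O_*$, on which $E_1$ and $E_2$ are within $\eta/2$ of their values at $W,Q,Q'$, respectively.

The empirical profile $\hat Q$ of a column lists the empirical distributions of its entries in the rows of each class. The test outputs:

- $*$, if $\hat Q\in O_*$;
- $1$ with probability $e^{-n(\tau_1-E_1(Q))}$, if $\hat Q\in O_1$;
- $2$ with probability $e^{-n(\tau_2-E_2(Q'))}$, if $\hat Q\in O_2$;
- $\perp$ in all remaining cases.

The law of large numbers gives $\mathbb P_*(*)\to1$. By the method of types [4, Ch. 2] and continuity of $E_i$, every nonempty relatively open set $O$ satisfies
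$$-\frac1n\log\mathbb P_i\{\hat Q\in O\}\to\inf_OE_i,\qquad i=1,2 .$$
The six inequalities follow, using $E_2(W)=C_1$ and $E_1(W)=C_2$. ∎

### C. LEMMA 3

Consider the source of Case 2 with $\kappa<1$. For auxiliary variables with conditional law $p(u|s)p(v|t)p(s|x_1)p(t|x_2)$, the sum-rate bound of [9, Theorem 1],
$$I(S,T;X_3|U,V)-I(S;X_2|T,U)-I(T;X_1|S,V)-I(S;T|U,V),$$
is at most $\delta\kappa^2(1+\kappa)/(1-\kappa)$.

Proof: Conditioning the two middle terms on both $U$ and $V$ does not change them. Fix $(U,V)=(u,v)$ and work under the conditional law. The chain $S-X_1-X_2-T$ and the channel from $(X_1,X_2)$ to $X_3$ are preserved. Put $\Delta=\Pr\{X_1\ne X_2\}$ and
$$\Sigma=I(S,T;X_3)-I(S;X_2|T)-I(T;X_1|S)-I(S;T).$$

The divergence between laws on $\{\pm1\}$ with means $x$ and $y$ has second derivative $1/(1-x^2)$ in $x$. It is therefore at least $(x-y)^2/2$. If $|x|,|y|\le\theta$, it is at most $(x-y)^2/(2(1-\theta^2))$.

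We have $\mathbb E[X_3|X_1,X_2]=\theta'(X_1+X_2)/2$ with $|\theta'|\le\theta$. Hence every $Y$ with $Y-(X_1,X_2)-X_3$ satisfies
$$I(Y;X_3)\le\frac{\kappa^2}8\operatorname{Var}\mathbb E[X_1+X_2|Y].\tag{22}$$
Applying (22) conditionally on $X_2$ gives $I(X_1;X_3|X_2)\le\kappa^2\Delta/2$. Also,
$$I(S;X_3|T)-I(S;X_2|T)\le I(S;X_3|X_2,T)\le I(X_1;X_3|X_2).$$
It follows that
$$\Sigma\le\kappa^2\Delta/2+I(T;X_3)-I(T;X_1).$$

Suppose first that $|\operatorname{Cov}(X_1,X_2)|\ge\kappa\operatorname{Var}X_2$. If $X_2$ is constant, the last two terms vanish. Otherwise $\mathbb E[X_1|X_2]$ is affine in $X_2$, with slope $\rho$ satisfying $\kappa\le|\rho|\le1$. With $w=\operatorname{Var}\mathbb E[X_2|T]$, we then have
$$I(T;X_3)\le\kappa^2w/2\le\rho^2w/2\le I(T;X_1).$$
Thus $\Sigma\le\kappa^2\Delta/2$. By symmetry, the same holds if $|\operatorname{Cov}(X_1,X_2)|\ge\kappa\operatorname{Var}X_1$.

In the remaining case,
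$$\operatorname{Var}(X_1+X_2)\le\frac{1+\kappa}{1-\kappa}\operatorname{Var}(X_1-X_2)\le4\Delta\,\frac{1+\kappa}{1-\kappa},$$
and we apply (22) to $\Sigma\le I(X_1,X_2;X_3)$. In every case, therefore,
$$\Sigma\le\frac{\kappa^2\Delta}2\cdot\frac{1+\kappa}{1-\kappa}.$$
The average of $\Delta$ over $(u,v)$ is at most $2\delta$, which proves the lemma. ∎
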